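# Test Inputs Make Certification from Examples Easy for Overparametrized Circuits and Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that passes many tests may still be wrong on inputs that were never tested. Back de Luca and Fountoulakis showed that one spare threshold gate raises the number of labeled examples needed to rule this out to $2^n$, for every target, and asked which protocols escape this barrier. We show that labeled examples alone escape it, provided the model has auxiliary inputs that are zero in normal use. For every function $f$ computed by a threshold circuit of depth $d\ge2$ with at most $s$ gates, we construct an extension with $(n+s)^{O(d)}$ auxiliary bits and $(n+s)^{O(d)}$ labeled examples. Every circuit of the same depth and gate budget that fits these examples computes $f$ on all $2^n$ inputs. The budget may be arbitrarily larger than $f$ requires, and competing circuits may have any wiring and weights. Hence every function in $\mathrm{TC}^0_{d,s}$ is a restriction of an easily certified function with the same depth and budget. With four integer auxiliary inputs, polynomially many examples suffice at any depth. We also give polynomial-size certificates for constant-size log-precision Transformers with reserved tokens, and linear-size certificates for almost every smooth Transformer with soft inputs.

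## 1 Introduction

Models used for arithmetic and other algorithmic tasks are expected to be right on every input, and high test accuracy does not establish this [2]. The certification problem asks how many labeled examples do.

Back de Luca and Fountoulakis [1] gave a strongly negative answer. If a threshold circuit has one gate more than the target needs, that gate can watch for any single input and change the output there. Every certificate must then contain the whole domain. They prove a similar result for Transformers with one spare attention head. Since practical models have much more capacity than their tasks need, this appears to rule out certification from behavior. They ask which stronger protocols could succeed, and suggest adaptive queries, counterexamples from a verifier, and access to intermediate computations.

We show that none of these is needed. We give the model *pins*, extra inputs that are zero when it performs its task, and use examples with nonzero pins to assign work to every gate. The examples are fixed in advance and carry one label bit each. The difficulty is that we do not control how a competing circuit uses its gates or its pins. Polynomially many examples must show that no circuit can do the assigned work with even one gate to spare. They must also force every circuit that uses all its gates to compute the target.

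**Contributions.**

1. We show that overparametrization does not prevent certification of threshold circuits with pins.
   - (a) Every target in $\mathrm{TC}^0_{d,s}$ can be certified with $(n+s)^{O(d)}$ Boolean pins and examples, without increasing $d$ or $s$ (Theorem 4.1). The construction is efficient.
   - (b) Four integer pins suffice at any depth. If test inputs may be real, almost every fully wired circuit is certifiable without pins (Theorem 4.2 and Corollary 4.3).
   - (c) Error below an inverse polynomial on one samplable distribution implies exact correctness on the task (Corollary 4.6).
2. We prove two simpler results for Transformers, in which the tester controls some embeddings. One covers the constant-size architectures in the model of [1] (Theorem 4.4). The other covers softmax Transformers of any size (Theorem 4.5).

The labels on nonzero pins come from a reference model, and any circuit for the target can serve as the reference. A model that is correct on the task but does not fit these labels is rejected. Our certificates are therefore sets on which a model must be trained or programmed, as well as tested. By [1], examples on the task domain alone cannot give such a guarantee.

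## 2 Related work

Certificates are the teaching sets of [3, 4]. Their size is well studied for a single threshold gate [5, 6, 7], and Servedio [8] proved exponential lower bounds for monotone circuits. For general threshold circuits, the upper bounds in [1] apply to some unspecified member of each class and to one explicit two-gate function. Our bound applies to an extension of any prescribed target.

Adding control inputs is a classical idea in hardware testing [9]. The closest result is that of Baig et al. [10], who compile a circuit into a larger one in which a small test set detects tampering with the wires. Their adversary modifies the given circuit. Ours may replace it with any circuit within the budget.

Our proofs borrow three ideas. Examples that force particular hidden units appear in Blum and Rivest [11]. Baum [12] locates hyperplanes using close pairs of points. Removing layers of a threshold circuit by random restrictions is a standard lower-bound technique [13, 14].

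Identifiability results for ReLU networks use real-valued outputs, either on a finite sample for shallow networks [15] or on the whole domain for deep ones [16]. For analytic models with $P$ parameters, $2P+1$ exact outputs determine the function [17, 18], and Kim [19] gives a stability estimate for parameters of bounded norm. Theorem 4.5 builds on [17]. It replaces exact outputs by finite precision and needs no norm bound.

## 3 Preliminaries and notation

**Threshold circuits.** A circuit has topologically ordered gates, the last of which is the output. On input $(x,t)\in\{0,1\}^n\times\mathbb R^q$, gate $j$ computes $z_j=\mathbf 1[a_j\ge0]$, where
$$a_j=b_j+\langle w_j,x\rangle+\langle u_j,t\rangle+\sum_{i<j}v_{ji}z_i .$$
We call $t$ the *real pins* and $u_j$ the *pin vector* of gate $j$. Weights are arbitrary reals, and depth is the largest number of gates on a path.

As in [1], $\mathrm{TC}^0_{d,s}(N)$ denotes the functions of $N$ Boolean inputs computed with depth at most $d$ and at most $s$ gates. On Boolean inputs, integer weights of $O((N+s)\log(N+s))$ bits always suffice [24].

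**Certificates and tests.** A set $S$ is a *certificate* for $F$ in $\mathcal H$ if $F$ is the only function in $\mathcal H$ that agrees with $F$ on $S$. The smallest size of a certificate is $\operatorname{cert}(F,\mathcal H)$.

A *$k$-point test* is a random list of $k$ inputs, drawn from a finitely supported distribution. A hypothesis *passes* if it agrees with the reference function on the whole list.

## 4 Certification under overparametrization

### 4.1 Proof idea: occupying every gate

Give the $s$ gates pairwise nonparallel pin vectors, and connect every gate to the output. The decision boundary then contains pieces of hyperplanes with each normal $u_j$. Place two very close points on opposite sides of such a piece, at a random position.

In any consistent competitor, some gate is the first to distinguish the two points. Its pin vector must be nearly parallel to $u_j$. There are $s$ directions and only $s$ gates, so every gate is accounted for. An induction then determines all the remaining weights.

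Writing the pins in binary breaks this argument, because a competitor may assign arbitrary weights to the digits. We repair it with many copies of the encoding. A random copy carries the pin value, and the others carry random encodings of zero. If a gate does not treat these encodings as zero, it receives noise that hides its deviation on the chosen copy. At bounded depth, earlier gates cannot cancel this noise.

### 4.2 Circuit classes

**Theorem 4.1 (Certification with Boolean pins).** *Let $n,s\ge1$, $d\ge2$ and $f\in\mathrm{TC}^0_{d,s}(n)$. There are $r=(n+s)^{O(d)}$ and a function $F\in\mathcal H:=\mathrm{TC}^0_{d,s}(n+r)$ with $F(\cdot,0^r)=f$ such that the following hold.*

1. *There is a test for $F$ with $k=O(s(n+s))$ points that every $h\in\mathcal H$ with $h(\cdot,0^r)\ne f$ fails with probability at least $1/8$.*
2. *There is a set $S$ of $(n+s)^{O(d)}$ inputs such that every $h\in\mathcal H$ agreeing with $F$ on $S$ satisfies $h(\cdot,0^r)=f$.*
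3. *Some $F^\star\in\mathcal H$ with $F^\star(\cdot,0^r)=f$ has $\operatorname{cert}(F^\star,\mathcal H)\le(n+s)^{O(d)}$.*

*Given a circuit for $f$ with weights of polynomial bit length, time $(n+s)^{O(d)}$ suffices to construct $F$, to sample the test, and to find $S$ with probability $0.99$.*

No minimality of $s$ is assumed. If $f$ has a circuit with fewer than $s$ gates, then $\operatorname{cert}(f,\mathrm{TC}^0_{d,s}(n))=2^n$ by [1, Theorem 4.1], so the pins give an exponential saving. The same theorem gives $\operatorname{cert}(F^\star,\mathrm{TC}^0_{d,s+1}(n+r))=2^{n+r}$. The one-gate jump found in [1] therefore occurs for an extension of every target, at every budget.

The proof goes through real pins. Call a circuit with $s$ gates and $q\ge4$ real pins *exposed* if

- **(E1)** $v_{sj}\ne0$ for every $j<s$, and
- **(E2)** every set of at most four of $u_1,\dots,u_s$ is linearly independent.

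Another circuit is an *$\varepsilon$-copy* of it if their weights agree to within $\varepsilon$ after relabeling, rescaling and complementing gates. Definition B.1 makes this precise.

**Theorem 4.2 (Rigidity).** *Let $C$ be exposed and let $\varepsilon>0$. There is a test for $C$ with at most $2s(n+q+2s)$ points such that every circuit with at most $s$ gates, of any depth, that passes with probability greater than $1/2$ is an $\varepsilon$-copy of $C$.*

*If $C$ has rational weights, all possible test points are rational with a common denominator. Their bit length and the sampling time are polynomial in $\log(1/\varepsilon)$ and the description length of $C$.*

*Proof sketch of both theorems.* For each gate $j$ we find points where $a_j=0$ and flipping gate $j$ flips the output. We take enough of them to span the solutions of the linear equation $a_j=0$. Random close pairs around these points match the competitor's gates bijectively with those of $C$.

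We then process the competitor's gates in its own order. Once the earlier gates are known, the next gate is an affine function that nearly vanishes on a spanning set. This determines it up to scale and proves Theorem 4.2.

For Theorem 4.1, we encode the real test as in Section 4.1. With probability $7/8$, a Boolean competitor behaves on the encoded test exactly like a circuit with real pins whose biases depend on the noise. If it usually passes, that circuit is an $\varepsilon$-copy for most values of the noise. Each noise bit then has a negligible effect, so all of them can be set to zero. The full proofs are in Appendix B. ∎

**Corollary 4.3 (Arbitrary depth).** *In both statements, the competitors are all circuits with at most $s$ gates.*

1. *Every $f:\{0,1\}^n\to\{0,1\}$ with an $s$-gate circuit has an $s$-gate extension with four integer pins. A set of $\mathrm{poly}(n,s)$ examples of polynomial bit length forces every consistent competitor to compute $f$ when the pins are zero.*
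2. *Fix an $s$-gate architecture on $\mathbb R^q$, $q\ge4$, in which every gate reads all inputs and the output reads all other gates. Put $P=s(q+s)$. For almost all weights, $O(P^2\log^2P)$ real examples force every consistent competitor to agree with the circuit on $\{0,1\}^q$.*

### 4.3 Transformers

We first consider the finite-precision hard-attention class of [1, Definition C.2]. A model consists of an embedding table $e:\{0,1\}\times[n]\to D_p^m$ and $B$ further parameters from the datatype $D_p$, where $|D_p|\le2^{O(p)}$.

For each $v\in D_p^m$, add a *reserved token* whose embedding is frozen to $v$ at every position. We let layer normalization return zero on constant vectors. This changes no admissible model on Boolean inputs.

**Theorem 4.4 (Log-precision Transformers).** *For every model of such an architecture there are at most $|D_p|^B+2n|D_p|^m$ words of length $n$ with the following property. Every model of the architecture that agrees with it on these words agrees with it on $\{0,1\}^n$.*

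For constant $B$ and $m$ and $p=O(\log n)$, the bound is polynomial. It remains so after adding the head and six coordinates that force $2^n$ Boolean examples in [1, Theorem 4.2].

Next, call a Transformer *smooth* if it uses softmax attention, layer normalization with a positive constant in the denominator, and activations such as tanh, SiLU or GELU. A *soft input* $\xi\in\mathbb R^n$ is embedded as $(1-\xi_i)e(0,i)+\xi_ie(1,i)$ at position $i$. Let $G(\theta,\xi)$ be the logit, where $\theta\in\mathbb R^P$ includes the table. Let $f_\theta(x)=\mathbf 1[G(\theta,x)\ge0]$ on $\{0,1\}^n$.

**Theorem 4.5 (Smooth Transformers).** *For every smooth architecture there are $\xi_1,\dots,\xi_{2P+1}\in(0,1)^n$ such that, for almost every $\theta$, there is $\delta>0$ with*
$$\max_i|G(\theta',\xi_i)-G(\theta,\xi_i)|<\delta\ \Longrightarrow\ f_{\theta'}=f_\theta\qquad\text{for all }\theta'\in\mathbb R^P.$$

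Every function in the class is computed on an open set of parameters, as one sees by raising the output bias slightly. The theorem therefore applies to every target. If the tester can shift the decision threshold, its condition can be checked with $4P+2$ binary labels. We do not prove a lower bound on $\delta$.

*Proof sketch of both theorems.* For Theorem 4.4, reserved tokens first identify the map applied to the embeddings. They then test each table entry separately, and a hybrid argument combines these tests. For Theorem 4.5, exact logits identify the function. A dimension count shows that a typical logit vector is not a limit of logit vectors of other functions. See Appendix C. ∎

### 4.4 From approximate to exact certification

Under the uniform distribution, a small relative error can conceal exponentially many mistakes [1, Section 4.4]. With pins, there is a distribution under which it conceals none on the task.

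**Corollary 4.6.** *In Theorem 4.1, let $\mathcal D$ be the distribution of a uniformly chosen entry of the test. Every $h\in\mathcal H$ with $\Pr_{\mathcal D}[h\ne F]<1/(8k)$ satisfies $h(x,0^r)=f(x)$ for all $x$.*

*Proof.* By the union bound, $h$ fails the test with probability less than $1/8$. ∎

Consequently, $O(s(n+s)\log(1/\gamma))$ nonadaptive queries detect any fixed incorrect $h\in\mathcal H$ with probability $1-\gamma$, even if it has a single mistake on the task.

## 5 Conclusion and future work

Certification of threshold circuits from input-output examples is possible at every level of overparametrization, once the examples may use inputs outside the task. The certifier needs a reference circuit and a bound on the model's resources, but no access to the model's internals.

Several questions remain. We do not know whether polynomially many Boolean pins suffice at unbounded depth, or how few suffice at constant depth. For Transformers, one would like trainable reserved tokens in Theorem 4.4 and a quantitative tolerance in Theorem 4.5. Finally, our results apply to every model that fits the examples, but they do not show that gradient descent will find one.

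## A Generic certification tools

### A.1 From tests to certificates

**Lemma A.1.** *Let $\mathcal B$ be a set of circuits with at most $s$ gates on $N$ Boolean or real inputs. Suppose each fails a given $k$-point test with probability at least $1/8$, where $k\ge2$. Put $P=s(N+s)$. With probability $0.99$, a sample of $O(kP\log P\log k)$ independent test entries contains an error of every member of $\mathcal B$.*

*Proof.* Each member errs on a uniformly chosen entry with probability at least $1/(8k)$. All members are instances of one threshold architecture with $O(P)$ weights, so their error sets have VC dimension $V=O(P\log P)$ [20]. By the $\varepsilon$-net theorem [21], with probability $0.99$, a sample of size $O(\gamma^{-1}V\log(1/\gamma))$ meets all such sets of measure at least $\gamma$. Take $\gamma=1/(8k)$. ∎

### A.2 Shallow circuits cannot cancel noise

We use three facts.

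- **Noise stability [22].** A threshold function of uniform bits changes with probability at most $2\sqrt\gamma$ when each bit is flipped independently with probability $\gamma\le1/2$.
- **Anti-concentration [23].** If all $|c_i|\ge\Delta>0$ and $\beta\in\{0,1\}^N$ is uniform, then $\sum_ic_i\beta_i$ lies in a given half-open interval of length $\Delta$ with probability at most $(N+1)^{-1/2}$.
- If $X\sim\mathrm{Bin}(N,\pi)$, then $\mathbb E[1/(X+1)]\le1/((N+1)\pi)$. Jensen's inequality then gives
$$\mathbb E\,(X+1)^{-1/2}\le((N+1)\pi)^{-1/2}.\tag{1}$$

**Lemma A.2.** *Let $\beta\in\{0,1\}^N$ be uniform. Let $z(\beta)$ be the vector of gate values of a threshold circuit with at most $s$ gates and depth at most $d-1$, where $d\ge2$. Suppose all $|c_i|\ge\Delta>0$. For every real function $\theta$, integer $R\ge0$ and $\eta\in(0,1]$,*
$$\Pr\Big[\Big|\sum_ic_i\beta_i+\theta(z(\beta))\Big|\le R\Delta\Big]\le s\sqrt{2\eta}+\frac{2R+1}{\sqrt{(N+1)\eta^{d-1}}}.$$

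*Proof.* Let $J_0=[N]$ and let $\beta^0$ be uniform. For $1\le\ell\le d-1$, form $J_\ell$ by keeping each element of $J_{\ell-1}$ independently with probability $\eta$. Form $\beta^\ell$ from $\beta^{\ell-1}$ by resampling the coordinates in $J_\ell$. Then $\beta:=\beta^{d-1}$ is uniform.

Define a *guess* for each gate, in order of depth. The guess for a gate at depth $\ell$ is its value on $\beta^{\ell-1}$ when the gates feeding it are replaced by their guesses.

Condition on $J_1,\dots,J_{\ell-1}$ and $\beta^0,\dots,\beta^{\ell-2}$. This fixes the guesses at smaller depths and all coordinates outside $J_{\ell-1}$. On $J_{\ell-1}$, the vector $\beta^{\ell-1}$ is uniform, and $\beta$ differs from it in each coordinate independently with probability $\eta/2$. So a gate at depth $\ell$, with the guesses substituted, distinguishes $\beta^{\ell-1}$ from $\beta$ with probability at most $\sqrt{2\eta}$.

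If no gate does so, induction on depth shows that $z(\beta)$ equals the vector $\bar z$ of guesses. Thus $\Pr[z(\beta)\ne\bar z]\le s\sqrt{2\eta}$.

Finally, condition on all the $J_\ell$ and on $\beta^0,\dots,\beta^{d-2}$. Now $\bar z$ is fixed and $\beta$ is uniform on $J_{d-1}$. By anti-concentration, $|\sum_ic_i\beta_i+\theta(\bar z)|\le R\Delta$ has probability at most $(2R+1)(|J_{d-1}|+1)^{-1/2}$. Apply (1) with $\pi=\eta^{d-1}$. ∎

## B Circuit constructions and proofs

### B.1 Copies and witnesses

Fix an exposed circuit $C$. Choose $\alpha\in(0,1/2]$ so small that no nonzero vector makes an angle less than $\arcsin\alpha$ with two of the lines $\mathbb Ru_j$. A gate of another circuit is *aligned with $j$* if its pin vector is nonzero and makes such an angle with $\mathbb Ru_j$.

**Definition B.1.** Suppose $C'$ has $s$ gates and, for each $j$, exactly one gate $j'$ aligned with $j$. Let $u'_{j'}$ be its pin vector, and put
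$$c_j=\langle u'_{j'},u_j\rangle/\|u_j\|^2\ne0 .$$
Let $\hat z_j$ be the value of gate $j'$ if $c_j>0$, and its complement otherwise. Let $\hat a_j$ be the pre-activation of $j'$ divided by $c_j$, written as an affine function of $(x,t,\hat z)$.

We call $C'$ an *$\varepsilon$-copy* of $C$ if $s'$ is its output gate, $c_s>0$, and every coefficient of every $\hat a_j-a_j$ has absolute value at most $\varepsilon$.

The matching and the numbers $c_j$ depend only on the pin vectors of $C'$. Also $\hat z_j=\mathbf 1[\hat a_j>0]$ whenever $\hat a_j\ne0$. We write $i\prec j$ if $i'$ precedes $j'$ in $C'$.

**Lemma B.2.** *Let $I$ be an initial segment of $\prec$ on which the coefficients of $\hat a_i-a_i$ are at most $\varepsilon$ in absolute value. Suppose that at an input $(x,t)$ we have $|a_i|>\varepsilon(1+n+\|t\|_1+s)$ for all $i\in I$. Then $\hat z_i=z_i$ there for all $i\in I$. In particular, an $\varepsilon$-copy agrees with $C$ wherever all gates have this margin.*

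*Proof.* Use induction along $\prec$. The function $\hat a_i$ involves only earlier gates, so $\hat a_i(x,t,\hat z)=\hat a_i(x,t,z)$. This differs from $a_i(x,t,z)$ by less than $|a_i(x,t,z)|$, and therefore has the same sign. ∎

A *$j$-witness* is a vector $\psi=(1,x,t,\zeta)$, with $\zeta\in\{0,1\}^{[s]\setminus\{j,s\}}$, that satisfies the following conditions when $z_i=\zeta_i$ for $i\notin\{j,s\}$.

- **(W1)** $a_j=0$.
- **(W2)** For $i\notin\{j,s\}$ and both values of $z_j$, we have $a_i\ne0$ and $\mathbf 1[a_i>0]=\zeta_i$.
- **(W3)** If $j<s$, then $a_s$ is nonzero for both values of $z_j$ and has opposite signs for them.

Since $a_j$ involves neither $z_j$ nor $z_s$, it is a linear form in $\psi$.

**Lemma B.3.** *For each $j$ there are at most $n+q+2s$ $j$-witnesses that span the kernel of this form. If $C$ is rational, they can be found in polynomial time.*

*Proof.* Let $L=\{u_j,u_s\}^\perp$. By (E2), the forms $\langle u_i,\cdot\rangle$ for $i\notin\{j,s\}$ are nonzero and pairwise nonproportional on $L$. Call $\ell\in L$ *regular* if none of them vanishes at $\ell$, and set $\zeta(\ell)_i=\mathbf 1[\langle u_i,\ell\rangle>0]$.

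For each $i$ there are two regular vectors whose patterns $\zeta$ differ exactly at $i$. To find them, take a point of $L$ at which only the $i$-th form vanishes, and perturb it to either side.

Fix any $x$ and any regular $\ell$, and put $\zeta=\zeta(\ell)$. Choose $t^0$ so that $a_j=0$ and, if $j<s$, so that $a_s=-v_{sj}/2$ when $z_j=0$. This is possible because $u_j$ and $u_s$ are independent when $j<s$. Then (W1) holds, and (W3) holds by (E1). Adding a large positive multiple of $\ell$ to $t^0$ preserves both and gives (W2).

Now take the following witnesses:

- one with $x=0$ and some regular $\ell$;
- $q-1$ small translates of it along a basis of $u_j^\perp$;
- one for each unit vector $x$, with the same $\ell$;
- for each $i\notin\{j,s\}$, two with $x=0$ whose patterns differ exactly at $i$.

Their span projects onto the whole $(1,x,\zeta)$-space and contains $u_j^\perp$ in the $t$-coordinates. It therefore has codimension at most one, so it equals the kernel.

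Each step solves a linear system or finds a point of a subspace outside at most $s$ hyperplanes of it. For rational $C$, both take polynomial time. ∎

### B.2 Proof of Theorem 4.2

In this proof, $O(\cdot)$ and $\Omega(\cdot)$ hide positive factors that depend only on $C$ and the chosen witnesses and bases. For rational $C$, Cramer's rule bounds these factors and their inverses by $2^{\mathrm{poly}}$ in the description length.

**Step 1: the test.** Let $Q$ be a large integer, let $\rho>0$ be small and rational, and put $\delta=\rho/Q$. For each $j$, fix a basis $e_1,\dots,e_{q-1}$ of $u_j^\perp$, rational if $C$ is. For each $j$-witness $(1,x,t,\zeta)$ from Lemma B.3, draw $N_1,\dots,N_{q-1}$ independently and uniformly from $[Q]$. Put $\xi=\delta\sum_cN_ce_c$ and include the *$j$-pair*
$$(x,\ t+\xi-\delta u_j),\qquad(x,\ t+\xi+\delta u_j).$$

Both points are within $O(\rho)$ of the witness. For small $\rho$, conditions (W1)–(W3) imply the following about $C$ on this pair:

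- every gate $i\notin\{j,s\}$ has value $\zeta_i$ at both points;
- $z_j$ is $0$ at the first point and $1$ at the second;
- the two outputs differ;
- $|a_i|=\Omega(1)$ for every $i\ne j$.

**Step 2: matching the gates.** Let $C'$ have at most $s$ gates and pass with probability greater than $1/2$.

Suppose gate $g$ is the first gate of $C'$ that distinguishes the points of a $j$-pair. The earlier gates have the same values at both points. With these values fixed, the pre-activation of $g$ is a nonconstant affine function of the pins that vanishes on the segment between the points. Hence $u'_g\ne0$ and
$$|\theta+\langle u'_g,\xi\rangle|\le\delta\|u_j\|\,\|u'_g\|.\tag{2}$$
Here $\theta$ belongs to a set of at most $2^s$ numbers determined by $C'$, $g$ and the witness.

If $g$ is not aligned with $j$, then $|\langle u'_g,e_c\rangle|=\Omega(\|u'_g\|)$ for some $c$. Given $\theta$ and the other random integers, only $O(1)$ values of $N_c$ satisfy (2). Take a union bound over $\theta$, $g$ and all pairs, and choose $Q=2^s\cdot O(1)$ large enough. Then, with probability at least $1/2$, no $j$-pair for any $j$ is first distinguished by a gate that is not aligned with $j$.

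Fix an outcome in which this holds and $C'$ passes. Every pair is distinguished by the output gate, so every $j$ has an aligned gate. No gate is aligned with two indices. Thus $C'$ has exactly $s$ gates, and each $j$ has exactly one aligned gate $j'$. This gate is the first to distinguish every $j$-pair.

**Step 3: determining the weights.** We prove by induction along $\prec$ that the coefficients of $\hat a_j-a_j$ are $O(\rho)$. Assume this for all $i\prec j$. For small $\rho$, Lemma B.2 gives $\hat z_i=z_i$ for all $i\prec j$ at both points of every $j$-pair.

The value $z_s$ differs on these pairs, but no gate before $j'$ distinguishes them. Hence $s\not\prec j$. So $\hat a_j$ is a linear form in $(1,x,t,\zeta)$, and the gates that it reads take the values $\zeta_i$ on each $j$-pair.

This form vanishes on the segment of each $j$-pair, within $O(\rho)$ of the witness $\psi$. Its pin vector $\hat u_j$ satisfies $\langle\hat u_j,u_j\rangle=\|u_j\|^2$, so alignment gives $\|\hat u_j\|\le2\|u_j\|$. Therefore
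$$|\hat a_j(\psi)|=O(\rho)\quad\text{for every chosen $j$-witness }\psi .$$

The witnesses span the kernel of $a_j$. It follows that $\hat a_j=\kappa a_j+O(\rho)$ coefficientwise, for some scalar $\kappa$. Taking the inner product of the pin parts with $u_j$ gives $\kappa=1+O(\rho)$, which completes the induction. The resulting constant does not depend on the constant in the induction hypothesis, so errors do not accumulate.

We showed that $s\not\prec j$ for every $j$, so $s'$ is the last gate of $C'$. On an $s$-pair, its output goes from $0$ to $1$ while its pre-activation changes by $2\delta c_s\|u_s\|^2$. Hence $c_s>0$.

Taking $\rho$ to be a small enough multiple of $\min(\varepsilon,1)$ makes $C'$ an $\varepsilon$-copy. The bounds on bit length and time follow from Lemma B.3 and the choices of $Q$ and $\rho$. ∎

### B.3 Attaching real pins

**Lemma B.4.** *Let $f\in\mathrm{TC}^0_{d,s}(n)$ with $d\ge2$. There is an exposed circuit $C$ with four pins, exactly $s$ gates, depth at most $d$, and integer weights of $\mathrm{poly}(n,s)$ bits, such that $C(x,0)=f(x)$. Moreover, $|a_j|\ge1$ for every gate $j$ at every input $(x,0)$.*

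*Proof.* Start from a circuit for $f$ with integer weights of polynomial bit length. Delete the gates with no path to the output, and insert constant gates until there are $s$ gates. Every non-output gate now has depth at most $d-1$.

Replace $a_j$ by $2a_j+1$ for $j<s$, and replace $a_s$ by $s(2a_s+1)+\sum_{j<s}z_j$. No gate value changes, and all pre-activations become nonzero integers. The output weights $2sv_{sj}+1$ are nonzero, which gives (E1). Finally set $u_j=(1,j,j^2,j^3)$. The Vandermonde determinant gives (E2). ∎

*Proof of Corollary 4.3.* For part 1, apply Theorem 4.2 to this circuit with $\varepsilon<1/(1+n+s)$. By Lemma B.2, every $\varepsilon$-copy computes $f$ at zero pins. Apply Lemma A.1 to the circuits that are not $\varepsilon$-copies, and rescale the pins by the common denominator.

For part 2, take $n=0$ and regard all inputs as pins. Almost every circuit is exposed and has no zero pre-activation on $\{0,1\}^q$. Choose $\varepsilon$ small enough for Lemma B.2 to apply on this finite set. Then use Theorem 4.2 and Lemma A.1 with $k=O(P)$. ∎

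### B.4 Proof of Theorem 4.1

We may assume $d\le s+1$. Let $C$ be given by Lemma B.4. Let $\mathcal T$ be its test from Theorem 4.2, with $k=O(s(n+s))$ points. We fix $\varepsilon$ in Step 6.

**Step 1: the encoding.** Choose a rational $\gamma>0$ such that every possible pin coordinate in $\mathcal T$ is an even multiple of $\gamma$. Every even integer is a sum of distinct powers $(-2)^\ell$ with $\ell\ge1$. Let $\Lambda\ge1$ bound the exponents needed. We can take $\Lambda=\mathrm{poly}(n,s,\log(1/\varepsilon))$.

A *bank* consists of bits $y_{c,\ell}$ and $y'_{c,\ell}$ for $c\in[4]$ and $0\le\ell\le\Lambda$. The *value* of each of these two bits is $\gamma(-2)^\ell$ times the $c$-th unit vector of $\mathbb R^4$. The value of a set of bits is the sum of their values.

Each possible test vector $t$ is thus the value of a set $\mathrm{enc}(t)$ of unprimed bits with $\ell\ge1$. The following $M=8\Lambda$ sets, called *null words*, have value zero:
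$$\{y_{c,\ell-1},\,y'_{c,\ell-1},\,y_{c,\ell}\},\qquad\{y_{c,\ell-1},\,y'_{c,\ell-1},\,y'_{c,\ell}\}\qquad(c\in[4],\ 1\le\ell\le\Lambda).$$

Use $T$ banks, where $T$ is fixed in Step 4, so that $r=8(\Lambda+1)T$. Define $F(x,y)=C(x,t)$, where $t$ is the total value of the bits of $y$ that are on. Since $t$ is linear in $y$, we have $F\in\mathcal H$. Also $F(x,0^r)=f(x)$.

**Step 2: the Boolean test.** Draw the following independently:

- a sample of $\mathcal T$;
- a uniform *live bank* $m\in[T]$;
- for each $i\ne m$, a uniform null word $\nu_i$ of bank $i$ and a uniform bit $\beta_i$.

Replace each point $(x,t)$ of the sample by $(x,y)$. In $y$, turn on $\mathrm{enc}(t)$ in bank $m$, and turn on $\nu_i$ in each bank $i$ with $\beta_i=1$. All other bits are off. The same $m,\nu,\beta$ are used for all $k$ points, and $F(x,y)=C(x,t)$.

**Step 3: each gate is nearly linear on a bank.** Let $C'$ be a circuit on $n+r$ bits with depth at most $d$ and at most $s$ gates. Write $\omega_g(A)$ for the total weight that gate $g$ gives to a set $A$ of bits. The *defect* $\Delta_{g,i}$ is the maximum of $|\omega_g(\nu)|$ over the null words $\nu$ of bank $i$.

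Fix $g$ and a bank $i$, and abbreviate $\omega=\omega_g$ and $\Delta=\Delta_{g,i}$. Define $\tilde u_{g,i}\in\mathbb R^4$ to have $c$-th coordinate $\omega(y_{c,\Lambda})/(\gamma(-2)^\Lambda)$.

For $1\le\ell<\Lambda$, the two null words at level $\ell$ give $|\omega(y_{c,\ell})-\omega(y'_{c,\ell})|\le2\Delta$. A null word at level $\ell+1$ then gives
$$|2\omega(y_{c,\ell})+\omega(y_{c,\ell+1})|\le3\Delta .$$
The errors $E_\ell=\omega(y_{c,\ell})-(-2)^{\ell-\Lambda}\omega(y_{c,\Lambda})$ therefore satisfy $E_\Lambda=0$ and $|2E_\ell+E_{\ell+1}|\le3\Delta$. Downward induction gives $|E_\ell|\le3\Delta$ for all $\ell\ge1$. With $R=12\Lambda$, we obtain
$$|\omega_g(\mathrm{enc}(t))-\langle\tilde u_{g,i},t\rangle|\le R\,\Delta_{g,i}.\tag{3}$$

**Step 4: simulation by real pins.** Define a circuit $C'_{m,\nu,\beta}$ on $\{0,1\}^n\times\mathbb R^4$ as follows. It has the same weights as $C'$ on $x$ and between gates. Gate $g$ has pin vector $\tilde u_{g,m}$, and its bias is increased by $\sum_{i\ne m}\beta_i\omega_g(\nu_i)$. This circuit is independent of the sample of $\mathcal T$.

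Fix a test point $(x,t)$. Suppose $C'(x,y)\ne C'_{m,\nu,\beta}(x,t)$, and let $g$ be the first gate at which the two computations differ. By (3), the pre-activation $a'_g$ of $g$ in $C'$ satisfies
$$\Delta_{g,m}>0\quad\text{and}\quad|a'_g(x,y)|\le R\,\Delta_{g,m}.\tag{4}$$

We bound the probability of (4) for a fixed $g$. In each bank, fix one null word attaining the defect of $g$. Condition on $m$, with $\Delta_{g,m}>0$. Let $N_m$ count the banks $i\ne m$ with $\Delta_{g,i}\ge\Delta_{g,m}$. Let $I$ consist of those among them for which $\nu_i$ is the fixed word. Then $|I|\sim\mathrm{Bin}(N_m,1/M)$.

Condition also on $\nu$ and on the bits $\beta_i$ with $i\notin I$. Now $a'_g$ is the sum of $\sum_{i\in I}\omega_g(\nu_i)\beta_i$ and a function of the gates feeding $g$. These gates are computed from $\beta_I$ in depth at most $d-1$, and each coefficient in the sum has magnitude at least $\Delta_{g,m}$. Lemma A.2 and (1) bound the probability of (4), given $m$, by
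$$s\sqrt{2\eta}+(2R+1)\sqrt{\frac{M}{(N_m+1)\eta^{d-1}}}.$$

List the banks in decreasing order of defect. If $m$ is in position $j$, then $N_m+1\ge j$. The average of $(N_m+1)^{-1/2}$ over $m$ is therefore at most $2/\sqrt T$. Choose
$$\eta=\frac1{2(16ks^2)^2},\qquad T=M\,\big(32ks(2R+1)\big)^2\,\eta^{-(d-1)}.$$
Then (4) has probability at most $1/(8ks)$. By a union bound over gates and points, $C'$ and $C'_{m,\nu,\beta}$ agree on the whole test with probability at least $7/8$.

**Step 5: removing the noise.** Suppose $C'$ passes the Boolean test with probability greater than $7/8$. Then $C'_{m,\nu,\beta}$ passes $\mathcal T$ with probability greater than $3/4$. By Theorem 4.2, a circuit that is not an $\varepsilon$-copy passes with probability at most $1/2$. Hence $C'_{m,\nu,\beta}$ is an $\varepsilon$-copy with probability greater than $1/2$.

Fix $m$ and $\nu$ such that this holds for more than half of all $\beta$, and call these vectors *good*. As $\beta$ varies, only the biases change. The matching and the numbers $c_j$ in Definition B.1 thus stay fixed. The constant term of each $\hat a_j$ is an affine function $B_j(\beta)$, and $|B_j(\beta)-b_j|\le\varepsilon$ for good $\beta$.

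A set containing more than half of a Boolean cube contains an edge in every direction. So every coefficient of a variable $\beta_i$ in $B_j$ has absolute value at most $2\varepsilon$. It follows that $|B_j(0)-b_j|\le(2T+1)\varepsilon$, and $C'_{m,\nu,0}$ is a $(2T+1)\varepsilon$-copy of $C$.

By construction, $C'_{m,\nu,0}(x,0)=C'(x,0^r)$. Lemmas B.2 and B.4 now give $C'(x,0^r)=f(x)$ for all $x$, provided that
$$(2T+1)\,\varepsilon\,(1+n+s)<1.\tag{5}$$

**Step 6: parameters and certificates.** Set $\varepsilon=2^{-K(n+s)^2}$ for a large constant $K$. Then $\Lambda\le(K(n+s))^{O(1)}$ and $T\le(K(n+s))^{O(d)}$. Since $d\le s+1$, inequality (5) holds for large $K$. This proves part 1 with $r=(n+s)^{O(d)}$.

Lemma A.1 gives part 2. All the constructions above run in time $(n+s)^{O(d)}$.

For part 3, let $V\subseteq\mathcal H$ consist of the functions that agree with $F$ on $S$. It is nonempty, and $\log_2|V|=O(s(n+r+s)^2)$ by the counting bound in [1, Proposition B.1].

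We now use the halving argument of [1, Lemma A.1]. While several functions remain, choose an input on which they disagree and keep those with the minority label. After at most $\log_2|V|$ steps, one function $F^\star$ remains. The chosen inputs together with $S$ certify $F^\star$ in $\mathcal H$, and $F^\star(\cdot,0^r)=f$ by part 2. ∎

## C Proofs for Transformers

### C.1 Proof of Theorem 4.4

The $B$ parameters outside the table, denoted by $\theta$, define a map $\varphi_\theta:(D_p^m)^n\to\{0,1\}$ from embeddings to the output. Let the reference model be $(\theta,e)$. We include two families of words.

1. For each $\theta'$ with $\varphi_{\theta'}\ne\varphi_\theta$, include one word of reserved tokens on which the two maps differ.
2. For each $(a,i,v)\in\{0,1\}\times[n]\times D_p^m$, ask whether replacing $e(a,i)$ by $v$ at position $i$ changes $\varphi_\theta$ for some choice of the other embeddings. If so, include the word with $a$ at position $i$ and reserved tokens for one such choice elsewhere.

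These families have at most $|D_p|^B$ and $2n|D_p|^m$ words, respectively.

Let $(\theta',e')$ agree with the reference on all these words. The first family gives $\varphi_{\theta'}=\varphi_\theta$. The second shows that replacing $e(a,i)$ by $e'(a,i)$ at position $i$ never changes $\varphi_\theta$, whatever the other embeddings are. For any $x\in\{0,1\}^n$, make these replacements one position at a time. The output does not change, so the models agree on $x$. ∎

### C.2 Proof of Theorem 4.5

The function $G$ is real analytic on $\mathbb R^P\times\mathbb R^n$. It is definable in the Pfaffian closure of the real field, which is o-minimal [25]. We use the following standard facts about definable sets and maps [26].

- If all fibers of a set over $\mathbb R^a$ have dimension at most $b$, the set has dimension at most $a+b$.
- The image of a smooth map of rank at most $\rho$ has dimension at most $\rho$. Projections do not increase dimension.
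- A nonempty set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$.
- A subset of $\mathbb R^a$ with empty interior has dimension less than $a$ and measure zero.

**Step 1: exact logits.** This is the count of Sontag [17]. Put $N=2P+1$. Consider the tuples $(\theta,\theta',\xi_1,\dots,\xi_N)$ for which $G(\theta,\cdot)\not\equiv G(\theta',\cdot)$ but the two functions agree at every $\xi_i$.

By analyticity, the fiber over each $(\theta,\theta')$ has dimension at most $N(n-1)$. The set of tuples thus has dimension at most $2P+N(n-1)<Nn$. Choose $\xi_1,\dots,\xi_N\in(0,1)^n$ outside its projection, and put
$$E(\theta)=(G(\theta,\xi_i))_{i\le N}.$$
Then $E(\theta)=E(\theta')$ implies $f_\theta=f_{\theta'}$.

**Step 2: positive tolerance.** For each Boolean function $h$, let $M_h=\{E(\theta):f_\theta=h\}$. These finitely many sets are definable, and they are pairwise disjoint by Step 1.

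Let $\rho$ be the maximum rank of the derivative of $E$. Each $M_h$ has dimension at most $\rho$. Hence
$$Z=\bigcup_h\big(\overline{M_h}\setminus M_h\big)$$
is empty or has dimension less than $\rho$.

By analyticity, $E$ has rank $\rho$ on a dense open set. The image of every nonempty open set therefore contains a manifold of dimension $\rho$. So $E^{-1}(Z)$ has empty interior, and hence measure zero.

Let $\theta\notin E^{-1}(Z)$ and $h\ne f_\theta$. Then $E(\theta)$ lies in neither $M_h$ nor $\overline{M_h}\setminus M_h$, so it has positive distance from $M_h$. Take $\delta>0$ smaller than all these finitely many distances, measured in the maximum norm. ∎
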